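# Breaking the Law of Supply and Demand via the Arrival Order of Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Skoulakis showed that when sellers with one unit each compete in prices, every correlated equilibrium trades at the market clearing price. The buyers in that model arrive from the highest valuation to the lowest. We ask what sellers can charge under other orders, and find that the answer is a geometric mean. If the market clears at quantity $m$, then under every order the expected payments in a correlated equilibrium are at most $m$ times the geometric mean of the $m$ highest valuations. With fixed supply, the clearing price is only the minimum of these valuations. For fixed supply, any smooth demand curve and increasing arrival order, we construct exact correlated equilibria that attain a $1/e-o(1)$ fraction of our bound as the market grows. The constant $1/e$ is best possible. Hence the law of supply and demand can fail in arbitrarily large markets. Random arrival restores it in the limit.

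## 1 Introduction

The *law of supply and demand* predicts the price of a good from two curves: with many small sellers, trade should take place at the price $p^\star$ where the curves cross. Skoulakis [17] derived this prediction from learning. In that paper's *pricing game*, sellers post prices and buyers take turns buying from the cheapest remaining seller. Every correlated equilibrium (CE) of the game trades at $p^\star$, and so, in the long run, do sellers with no swap regret.

The two curves do not record who comes first. In [17] the buyers are labelled by decreasing valuation, and the labels then serve as the order of arrival. A seller who asks for more than $p^\star$ is therefore left with the least willing buyers. In markets for seats or rooms the reverse is familiar, and an expensive seller may be left with exactly the buyers who are ready to pay.

**Question 1.** *How much can competing sellers charge in a correlated equilibrium if the buyers arrive in another order?*

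One might expect any excess over $p^\star$ to disappear as the market grows, as it does for Nash equilibria under the classical rationing rules [2, 18]. We show that it persists, and we determine its size.

**Our Contribution and Techniques** Let $m$ be the clearing quantity.

**Informal Theorem** *Under any arrival order, a CE collects at most the geometric mean of the $m$ highest valuations per unit of clearing quantity. In a large market with fixed supply and increasing arrival order, some CE collects a $1/e$ fraction of this amount, and $1/e$ cannot be improved.*

For example, take $m$ sellers with zero cost and $m$ buyers with valuations evenly spaced in $[1,2]$. The clearing price is $1$. Under decreasing arrival each seller earns $1$. Under increasing arrival and for large $m$, the best CE gives each seller between $1.44$ and $1.48$.

The upper bound uses dual fitting. Our deviations move both very low and very high prices to a common target, and a logarithmic identity pairs the two thresholds. The lower bound arranges prices in a random staircase. Some sellers serve the early buyers cheaply, others wait for the late buyers, and a seller who is told a low price cannot tell whether waiting would pay.

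**Take-Away Message** *When supply is fixed, many sellers and no swap regret do not suffice for market clearing. The order of the buyers matters.*

We also prove two positive results. The law holds approximately under every order if some excluded seller has a cost close to $p^\star$. It also holds in the limit under uniformly random arrival.

### 1.1 Related Work

The closest work is [17], from which we take the game and the use of dual fitting. It treats only the decreasing order. For other orders we know of no earlier bound on CE revenue beyond the trivial one, the arithmetic mean of the valuations.

Correlated equilibria are known to be competitive in Bertrand games, by Jann and Schottmüller [14] and Maiti et al. [15], and in first-price auctions, by Feldman et al. [11]. Our Theorem 4 adapts the standard argument of undercutting the top of the support. Ipsen and Skoulakis [13], Agrawal [1] and Chemla [8] study approximate CE of first-price auctions. Agrawal's Grönwall inequality is a relative of the inequalities in our Appendices A and B.

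An arrival order is a rationing rule in the sense of Bertrand–Edgeworth competition. Davidson and Deneckere [10] showed that the rule matters in a duopoly. Vives [18] and Allen and Hellwig [2] proved convergence of Nash prices to the competitive price under efficient and proportional rationing, which correspond to decreasing and random arrival. Borodin and Rakheja [7] study pure equilibria with single-copy sellers and sequential buyers.

Our construction borrows two ideas. The first is that losing offers can be spread so that only *uniform price cuts* need checking. This is due to Bergemann, Brooks and Morris [4, 5], and Lemma 5 is a version of it. The second is a ladder of prices that trades price against the probability of sale, as in Prescott [16] and Dana [9]. Their ladders rest on uncertain demand, whereas our demand is known.

## 2 Preliminaries and Results

There are $n$ sellers, each with one unit, with costs $0\le s_1\le\dots\le s_n$. There are finitely many buyers, each wanting one unit, with valuations $b_1\ge b_2\ge\cdots$. Let $\mathcal D(p)=|\{j:b_j\ge p\}|$. We assume that for some $m\ge1$,
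$$\max\{s_m,b_{m+1}\}<\min\{s_{m+1},b_m\}=:p^\star ,$$
where a missing cost is $\infty$ and a missing valuation is $0$. Supply and demand both equal $m$ strictly between these two numbers, and we call $p^\star$ the market clearing price. The assumption holds whenever all costs and valuations are distinct and $s_1<b_1$.

Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$.

### 2.1 Pricing Games with an Arrival Order

**Definition 1.** *Each seller $i$ posts a real price $p_i\ge s_i$. The buyers then arrive in a given order, which may be random and independent of the prices. Each buyer takes the cheapest remaining unit if its price is at most the buyer's valuation. Ties follow a fixed priority among sellers. The utility $U_i$ is $p_i-s_i$ if $i$ sells and $0$ otherwise.*

Prices in [17] are integers. We return to discrete prices in Corollary 1 and Remark 1.

Let $x_i$ be the payment that seller $i$ receives, with $x_i=0$ if it does not sell. Trade prices never decrease over time. The *closing price* $q$ is the price of the last trade, or $0$ if there is none. Every unsold seller has a price of at least $q$.

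**Example 1.** *Let $(s_1,s_2)=(0,0)$ and $(b_1,b_2)=(4,1)$, so $p^\star=1$. If buyer 2 arrives first and seller 2 posts $1$, then seller 1 can sell at $4$.*

**Lemma 1.** *Fix an order and a price profile. A seller who changes its price to $t$ sells if (a) $t<q$, or (b) $t<p^\star$.*

*Proof.* (a) After the change, suppose that $r$ sellers are ranked ahead of the deviator. Their prices are below $q$, so each of them sold in the original profile. Their original buyers, followed by the buyer of the last trade, form a subsequence of arrivals whose $\ell$-th member can afford the $\ell$-th cheapest new price. By induction, at least $\ell$ units are gone once the $\ell$-th member has left. Take $\ell=r+1$.

(b) At most $m-1$ other sellers can post a price of at most $t$. Each of the buyers $1,\dots,m$ buys a unit as long as the deviator is available. $\square$

### 2.2 Swap Regret and Correlated Equilibrium

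**Definition 2** ([3])**.** *A distribution $\mu$ over price profiles is a CE if $\mathbb E[U_i(\delta(p_i),p_{-i})]\le\mathbb E[U_i(p)]$ for every seller $i$ and every measurable switching function $\delta:[s_i,\infty)\to[s_i,\infty)$. Its revenue is $\mathrm{Rev}(\mu)=\frac1m\mathbb E\sum_i x_i$.*

The law of supply and demand predicts $\mathrm{Rev}(\mu)=p^\star$. In repeated play, a seller's *swap regret* is the largest total gain it could have obtained by applying one switching function in all rounds. For finite price sets there are algorithms that keep it sublinear in the number of rounds [6].

**Lemma 2.** *In every CE, almost surely all prices are at least $p^\star$. Hence only buyers $1,\dots,m$ can trade.*

*Proof.* By Lemma 1(b), replacing any price $p<p^\star$ by $(p+p^\star)/2$ is a strict improvement. $\square$

Our large markets are the following.

**Definition 3.** *A smooth demand curve is a continuously differentiable function $P$ on $[0,1]$ with $P'<0$ and $P(1)=1$. Put $H=P(0)$. The market $\mathcal M_m(P)$ has $m$ sellers of cost zero and $m$ buyers with $b_j=P\big(\frac{j-1}{m-1}\big)$, so that $p^\star=1$. The geometric and harmonic means of $P$ are*
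$$\mathrm{GM}(P)=\exp\int_0^1\log P,\qquad \mathrm{HM}(P)=\Big(\int_0^1\frac1P\Big)^{-1}.$$

### 2.3 Our Results and Paper Organization

**Theorem 1.** *For every market and every arrival order, each CE $\mu$ satisfies*
$$\mathrm{Rev}(\mu)\le K:=(b_1b_2\cdots b_m)^{1/m}.$$

**Corollary 1.** *Suppose that $n=m$ and that costs and prices are integers. Let the game be played for $T$ rounds under any sequence of arrival orders. If every seller has swap regret at most $\varepsilon T$, the average payment per seller and round is at most $K+(K/p^\star-1)(1+\varepsilon)$.*

**Theorem 2.** *Let $P$ be a smooth demand curve. Let $R_m$ be the supremum of $\mathrm{Rev}$ over the CE of $\mathcal M_m(P)$ when buyers arrive by increasing valuation. Then*
$$\liminf_{m\to\infty}R_m\ \ge\ \max\Big\{\frac{\mathrm{GM}(P)}e,\ \mathrm{HM}(P),\ 1+\log \mathrm{GM}(P)\Big\}.$$

We have $\log x\ge(x-1)/4$ on $[1,9]$ and $x/e-1\ge (x-1)/4$ for $x\ge9$. So for *every* smooth demand curve, the largest markup over $p^\star$ is asymptotically between a quarter and all of $\mathrm{GM}(P)-p^\star$. The example in the introduction has $\mathrm{HM}=1/\log2$ and $\mathrm{GM}=4/e$.

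Theorem 1 cannot be improved by a constant factor, since $\mathrm{HM}/\mathrm{GM}$ is close to $1$ for a curve that stays near $H$ until just before the end. The constant in Theorem 2 is also optimal.

**Theorem 3.** *For every $\gamma>0$ there is a smooth demand curve $P$ such that, for all large $m$ and every order, each CE of $\mathcal M_m(P)$ has revenue at most $(1/e+\gamma)\,\mathrm{GM}(P)$.*

The last two results describe when the law survives.

**Theorem 4.** *Fix a market and a deterministic order. Let $b_{\rm last}$ be the valuation of the last to arrive among buyers $1,\dots,m$, and let $\bar p=\min\{s_{m+1},b_{\rm last}\}$. In every CE, almost surely all trade prices lie in $[p^\star,\bar p]$. If $\bar p>p^\star$, every CE has trades above $p^\star$ with positive probability.*

For the decreasing order $\bar p=p^\star$, which recovers the price prediction of [17] for real prices.

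**Theorem 5.** *Under uniformly random arrival, the revenue of any sequence of CE of $\mathcal M_m(P)$ tends to $p^\star=1$ as $m\to\infty$.*

Section 3 proves Theorem 1 and Corollary 1. Section 4 proves Theorem 2, with its two easier bounds left to Appendix C. Theorem 3 is proved in Appendix A, and Theorems 4 and 5 in Appendix B.

## 3 Proof of Theorem 1

If $b_1=b_m$, payments are trivially at most $mK$ whenever there are at most $m$ trades. So assume $b_m<K<b_1$. We first choose the deviations and their dual weights.

**Definition 4.** *For $t\in[K,b_1]$, let $a(t)\in[b_m,K]$ solve*
$$\sum_{j\le m}\log^+\frac{a(t)}{b_j}=\sum_{j\le m}\log^+\frac{b_j}{t}.$$
*Put $w(t)=K/a(t)$ and $\lambda(t)=w'(t)$. The switching function $\delta_t$ keeps every price in $(a(t),t]$ and replaces every other price by $t$.*

The function $a$ is continuous, strictly decreasing and piecewise smooth, with $a(b_1)=b_m$. Also $a(K)=K$, because $\sum_{j\le m}\log(b_j/K)=0$. This is where the geometric mean enters. Thus $w(K)=1$, $\lambda\ge0$ and $\int\lambda=K/b_m-1$. Differentiating the defining equation gives, for all but finitely many $t$,
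$$t\,\lambda(t)\,\big(m-\mathcal D(a(t))\big)=w(t)\,\mathcal D(t).\tag{1}$$

For a given profile and order, let $g_i(t)=U_i(\delta_t(p_i),p_{-i})-U_i(p)$ if $s_i\le t$, and $g_i(t)=0$ otherwise. Put $\Gamma_i=\int_K^{b_1}\lambda(t)g_i(t)\,dt$.

**Lemma 3.** *For every order and every profile with at most $m$ trades, $\sum_i(x_i-\Gamma_i)\le mK$.*

*Proof of Theorem 1.* By Lemma 2, Lemma 3 applies almost surely. In a CE we have $\mathbb E[g_i(t)]\le0$ for all $t$, so $\mathbb E[\Gamma_i]\le0$. Take expectations. $\square$

### 3.1 The Dual-Fitting Argument

The idea is as follows. When $q>t$, each of the buyers $1,\dots,m$ with valuation below $a(t)$ accounts for a seller who sold below $a(t)$ or did not sell. Both kinds of seller gain from $\delta_t$.

*Proof of Lemma 3.* Form a set $M$ of exactly $m$ sellers by taking all who sell and adding unsold sellers from $\{1,\dots,m\}$. A seller outside $M$ has $x_i=0$ and $\Gamma_i\ge0$. We claim that each $i\in M$ satisfies
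$$x_i-\Gamma_i\le K+\int_K^{b_1}\mathbf 1[t<q]\Big(w(t)\mathbf 1[x_i>t]-t\lambda(t)\mathbf 1[x_i\le a(t)]\Big)dt.\tag{2}$$
Each of the three cases uses Lemma 1(a).

*Seller $i$ sells at $x_i\le K$.* Its price changes only if $x_i\le a(t)$, and then
$$g_i(t)\ge(t-s_i)\mathbf 1[t<q]-(x_i-s_i)\ge t\,\mathbf 1[t<q]-x_i.$$
Such $t$ form an interval starting at $K$, on which $x_iw(t)\le K$. Hence $x_i\int\lambda(t)\mathbf 1[x_i\le a(t)]\,dt\le K-x_i$, and (2) follows.

*Seller $i$ sells at $x_i>K$.* Here $x_i\le q$. We have $g_i(t)\ge t-x_i$ for $t<x_i$, and $g_i(t)=0$ otherwise. Integration by parts gives
$$x_i-\Gamma_i\le x_i+\int_K^{x_i}(x_i-t)w'(t)\,dt=K+\int_K^{x_i}w(t)\,dt .$$

*Seller $i\le m$ does not sell.* Then $g_i(t)=t-s_i$ for $t<q$, and $g_i(t)\ge0$ otherwise. Since $s_i<b_m$, we have $s_i\int\lambda\le K$, and (2) follows.

Now sum (2) over $M$. At most $\mathcal D(t)$ sellers have $x_i>t$, and at least $m-\mathcal D(a(t))$ members of $M$ have $x_i\le a(t)$. By (1), the summed integrand is nonpositive almost everywhere. $\square$

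*Proof of Corollary 1.* There are at most $n=m$ trades in each round, and $p^\star=b_m$. Let $\delta_t$ move prices to $\lfloor t\rfloor$ instead of $t$. Every lower bound on $g_i(t)$ used above drops by at most $1$. So each round satisfies $\sum_i(x_i-\Gamma_i)\le mK+m\int\lambda$. The time average of each $\Gamma_i$ is at most $\varepsilon\int\lambda$. $\square$

## 4 Proof of Theorem 2

In this section the market is $\mathcal M_m(P)$ and buyers arrive in the order $m,m-1,\dots,1$. Put $I_j=(b_{j+1},b_j]$ for $j<m$, and $I_m=\{1\}$. The intervals have length $\Omega(1/m)$. Hidden constants never depend on $m$.

### 4.1 Staircases

We describe the prices of $m$ *roles*, which will be assigned to the sellers by a uniformly random permutation.

**Definition 5.** *A staircase with closing price $q\in(1,H]$ is a profile of the following form. Each role $j$ with $b_j\ge q$ is a **leader** and posts $q$. Each other role $j$ is either a **step**, with a price in $I_j$, or **idle**, with a price above $q$. The ceiling $\tau_j$ of a step or an idle role is $q$. The ceiling of a leader is the minimum of $H$ and all idle prices.*

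**Lemma 4.** *In a staircase, exactly the leaders and the steps sell. A role that moves to a price above its ceiling does not sell. This holds for every tie-breaking priority.*

*Proof.* By induction along the order, a buyer $j$ with $b_j<q$ takes step $j$ if it exists and can afford no other remaining unit. The last $\mathcal D(q)$ buyers take the units of the $\mathcal D(q)$ leaders.

A step or idle role that moves above $q$ is idle in the resulting staircase. If a leader moves above an idle price, the last $\mathcal D(q)$ buyers find at least $\mathcal D(q)$ cheaper units. Nobody pays more than $H$. $\square$

A *scheme* is a finite nonzero measure on staircases. For a switching function $\delta$, put
$$\mathrm{Gain}(\delta)=\sum_j\int\Big(\delta(p_j)\mathbf 1[\delta(p_j)\le\tau_j]-p_j\mathbf 1[p_j\le\tau_j]\Big).$$
By Lemma 4, if $\mathrm{Gain}(\delta)\le0$ for all $\delta$, then normalizing the scheme and permuting the roles gives a CE. Gain is additive in the scheme. Moreover $\mathrm{Gain}(\delta)$ is the sum of the gains of $p\mapsto\max\{\delta(p),p\}$ and $p\mapsto\min\{\delta(p),p\}$. So it suffices to check *raises* and *cuts* separately.

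Idle roles gain nothing from raises. For cuts, let $\sigma$ be a measure on prices and $J$ a measure on pairs $q<p$. We say that $\sigma$ *covers* $J$ if every cut $\delta$ satisfies
$$\int\delta(p)\mathbf 1[\delta(p)\le q]\,J(dq,dp)\le\int(p-\delta(p))\,\sigma(dp).$$
No cut has positive gain exactly when the measure of sale prices covers the measure of pairs (closing price, idle price), both summed over the roles.

**Lemma 5.** *Let $\sigma,\nu$ be finite measures on $[1,H]$.*

1. *$\sigma$ covers the measure $J^\sigma(du,dp)=u^{-2}du\cdot p\,\sigma(dp)$ on $\{0<u<p\}$.*
2. *If $t\,\nu([t,\infty))\le\int(p-t)^+\sigma(dp)$ for all $t>0$, then $\sigma$ covers a measure on $\{q<p\}$ whose first marginal is $\nu$.*

*Proof.* The first claim is the identity $tp\int_t^pu^{-2}du=p-t$.

The first marginal of $J^\sigma$ gives $[t,\infty)$ the mass $t^{-1}\int(p-t)^+\sigma(dp)\ge\nu([t,\infty))$. Matching quantiles from the top therefore couples $q\sim\nu$ with a submeasure of this marginal so that $q\le u$. Given $u$, draw $p$ from $J^\sigma$. Since $\mathbf 1[\delta(p)\le q]\le\mathbf 1[\delta(p)\le u]$, the measure of $(q,p)$ is covered. $\square$

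We next give an explicit equilibrium in which most sales are not needed for covering. We will use these spare sales to make other schemes exact.

**Lemma 6.** *For $m\ge2$ there is a scheme of mass $1$ in which no raise has positive gain and the sales of role 1 cover the idle roles. The sales of the other roles dominate the density $2(\mathcal D(p)-1)/H^3$ on $(1,H)$.*

*Proof.* Draw $q$ from the law $\rho$ with $\rho([t,H])=t^{-2}$ for $1\le t\le H$. It has density $2/q^3$ and an atom $H^{-2}$ at $H$, and $\int_{[t,H]}p\,\rho(dp)=2/t-1/H$.

Each role $j<m$ posts $\min\{b_j,q\}$. If $q=H$, role $m$ posts $1$. If $q<H$, role $m$ posts $1$ with probability $q/(2H)$. Otherwise it is idle, with its price distributed according to $\frac q2\,p\,\rho(dp)$ on $(q,H]$, a measure of mass $1-q/(2H)$.

Consider a raise to $t\le H$.

- A step $j<m$ earns $t\cdot t^{-2}$ instead of $b_j\cdot b_j^{-2}$, which is no better.
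- The event that role $m$ is a step and $q\ge t$ has mass $1/(Ht)$. So step $m$ is indifferent.
- A leader at $q<t$ has a ceiling of at least $t$ with probability $\frac q{2H}+\frac q2\big(\frac2t-\frac1H\big)=\frac qt$. So it is indifferent too.

The idle measure is a restriction of $J^\rho$, and $\rho$ is the sales measure of role 1. The other $\mathcal D(q)-1$ leaders supply the stated density. $\square$

### 4.2 From Plans to Exact Equilibria

**Definition 6.** *A plan consists of an index $h<m$, a measure $\phi$ on $(1,H)$, and for each $j<m$ a measure $\phi_j\le\phi$ concentrated on $(b_j,H)$. Write*
$$F(t)=\phi([t,\infty)),\qquad L_j(t)=\phi_j([t,\infty)),\qquad f_j=\phi(I_j).$$

A plan specifies a scheme except for the idle prices. Draw $q\sim\phi$. A role $j<m$ with $b_j<q$ is a step with probability $\frac{d\phi_j}{d\phi}(q)$, and is idle otherwise. A step $j\le h$ posts $b_j$. A step $j>h$ posts an independent draw from $\phi(\cdot\mid I_j)$, so that it cannot tell itself apart from a leader. Role $m$ is always idle.

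Let $\sigma$ be the resulting sales measure. Let $\nu$ be the sum, over $j<m$, of the measure of $q$ on the event that role $j$ is idle.

**Lemma 7.** *Fix $\eta\in(0,1)$. Suppose that for each large $m$ we have a plan with the following properties.*

- **(P1)** *$\phi$ is concentrated on $(1,H-\eta]$, has mass in $[\eta,1]$, and has density $O(\sqrt m)$. Also $jf_j\ge\eta$ for $h<j<m$.*
- **(P2)** *For all $t$, we have $tL_j(t)\le b_jL_j(b_j)$ if $j\le h$, and $tL_j(t)\le b_{j+1}\big(jf_j+L_j(b_j)\big)$ if $j>h$.*
- **(P3)** *$t\,\nu([t,\infty))\le\int(p-t)^+\sigma(dp)$ for all $t>0$.*

*Then for large $m$ there is a CE that follows the normalized plan with probability $1-O(m^{-1/2})$. Its revenue is at least $(1-o(1))\sup_t tF(t)/F(1)$.*

*Proof.* By (P3) and Lemma 5, we can draw the idle prices of roles $j<m$, given $q$, so that $\sigma$ covers them. Put $\theta=\eta/2$, and let role $m$ post a uniform price in $(q,q+\theta)$.

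*Raises.* Steps $j\le h$ do not gain, by (P2). A leader who raises $p$ to $t$ stays within its ceiling with probability at most $(1-(t-p)/\theta)^+\le p/t$. So leaders do not gain either.

It remains to treat each step $j>h$, which we pool with the leaders whose price is in $I_j$. Both have price law $\phi(\cdot\mid I_j)$, with masses $L_j(b_j)$ and $jf_j$ respectively. Their joint gain from raising $p$ to $t$ is at most
$$t\Big[jf_j\Big(1-\frac{t-p}\theta\Big)^++L_j(t)\Big]-p\big[jf_j+L_j(b_j)\big].$$
For $t\ge p+\theta$ this is nonpositive by (P2). For $t<p+\theta$ it is at most $(t-p)(jf_j+1-jf_j/\theta)$, which is nonpositive because $jf_j\ge\eta$.

*Cuts.* Only role $m$ is still uncovered. Its pair $(q,p)$ has density $O(\sqrt m)$ on $\{1<q<p<H-\theta\}$. A cut from $p$ to $t$ therefore gains at most $O(\sqrt m)(p-t)\,dp$. So role $m$ is covered by a sales density $O(\sqrt m)$ on $(1,H-\theta)$.

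On this interval the scheme of Lemma 6 has spare sales density $\Omega(m)$. Add that scheme with weight $cm^{-1/2}$, for a large constant $c$. In the sum, neither raises nor cuts have positive gain, so we obtain a CE.

Finally, by Lemma 1(a), a seller who always posts $t$ earns at least $t\Pr[q>t]$. Its equilibrium revenue is no smaller. $\square$

### 4.3 Reaching the Geometric Mean

We now prove $\liminf R_m\ge\mathrm{GM}(P)/e$. A CE exists by Lemma 6, and its revenue is at least $1$ by Lemma 1(b). So we may assume $\mathrm{GM}(P)>e$. Below, role indices are less than $m$.

**Parameters.** Fix $H'<H$ so close to $H$ that $K':=\exp\int_0^1\log\min\{P,H'\}>e$. Put $v_j=\min\{b_j,H'\}$ and define $C$ by
$$\sum_{j<m}\log\frac{jv_j}C=\sqrt m+\log H.\tag{3}$$
Stirling's formula gives $C/m\to K'/e>1$. Let $h$ be the largest index with $hv_h\ge C$. It exists by (3), and $h<m-1$ for large $m$.

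Put $t_0=C/h$, so $1<t_0\le v_h$. For $j>h$ we have $v_j<C/j<t_0\le H'$, and hence $b_j=v_j<C/j$. For these $j$, put $u_j=jb_{j+1}/C<1$.

For $x\ge0$ and $t\ge t_0$, define
$$\Psi(x)=\sqrt m\,x+\sum_{j>h}\log^+\frac x{u_j},\qquad \Lambda(t)=\sum_{j\le h}\log^+\frac{v_j}t,\qquad \alpha(t)=\min\{1,\Psi^{-1}(\Lambda(t))\}.$$
The function $\alpha$ is nonincreasing, vanishes from $H'$ on, and is $\sqrt m$-Lipschitz. By (3) and $\sum_j\log(b_j/b_{j+1})=\log H$,
$$\Lambda(t_0)\ge\sum_{j\le h}\log\frac{jv_j}C=\sqrt m+\log H+\sum_{j>h}\log\frac C{jb_j}\ge\Psi(1).$$
Hence $\alpha(t_0)=1$.

**The plan.** Let $F(t)=\alpha(t)/t$ for $t\ge t_0$. Below $t_0$, place mass $1/C$ uniformly on each $I_j$ with $j>h$. On such an interval $F\le j/C<1/b_j$. Therefore
$$tF(t)\le1\ \text{ for all }t,\qquad t_0F(t_0)=1,\qquad F(1)=(m-1)/C.\tag{4}$$
For $j\le h$, let $\phi_j$ be the restriction of $\phi$ to $(b_j,H)$, so these roles are never idle. For $j>h$, put
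$$L_j(t)=\begin{cases}u_jF(t),& b_j\le t\le t_0,\\ \min\{\alpha(t),u_j\}/t,& t\ge t_0.\end{cases}$$
Both $L_j$ and $F-L_j$ are continuous and nonincreasing on $[b_j,\infty)$, so this defines a measure $\phi_j\le\phi$.

**(P1).** The density is at most $1+\sqrt m$ above $t_0$ and $O(1)$ below it. The mass tends to $e/K'<1$. For $j>h$ we have $jf_j\ge h/C\ge1/H$.

**(P2).** For $j\le h$ we have $b_j\ge t_0$, and $tF(t)=\alpha(t)$ is nonincreasing from $t_0$ on. For $j>h$, (4) gives $tL_j(t)\le u_j=b_{j+1}\,jf_j$.

**(P3) for $t\ge t_0$.** Let $d(t)=|\{j\le h:v_j>t\}|$. Differentiating $\Psi(\alpha)=\Lambda$ where $\alpha<1$ shows that, almost everywhere,
$$-\alpha'(t)\,\big|\{j>h:u_j<\alpha(t)\}\big|\le d(t)\,\alpha(t)/t.$$
Integrating from $t$ to infinity gives
$$t\,\nu([t,\infty))=\sum_{j>h}(\alpha(t)-u_j)^+\le\int_t^\infty d(x)F(x)\,dx\le\sum_{j\le h}\int\big(\min\{b_j,q\}-t\big)^+\phi(dq).\tag{5}$$
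Role $j\le h$ always sells at $\min\{b_j,q\}$, so (P3) holds in this range.

**(P3) for $t<t_0$.** Let $\ell$ be the least index $j>h$ with $b_{j+1}<t$, or $\ell=m$ if there is none. Let $\sigma'$ be the sales measure of the roles $j<\ell$.

For a role $j<\ell$, being idle with $q\ge t$ and selling at a price of at least $t$ are disjoint parts of the event $q\ge t$. A role $j\ge\ell$ is idle with $q\ge t$ on a set of mass at most $(1-u_j)F(t)$. By (4),
$$t\,\nu([t,\infty))+t\,\sigma'([t,\infty))\le \ell-1+\sum_{j\ge\ell}(1-u_j).\tag{6}$$

By (5) at $t_0$, the roles $j\le h$ collect at least $h+\sum_{j>h}(1-u_j)$ at prices of at least $t_0$. For each $j$ with $h<j<\ell$, the leaders collect at least $b_{j+1}\,jf_j=u_j$ at prices in $I_j\subset[t,t_0)$. These amounts add up to the right side of (6), which is therefore at most $\int_{[t,\infty)}p\,\sigma'(dp)$. This proves (P3).

Lemma 7 and (4) now give CE with revenue at least $(1-o(1))\,C/(m-1)\to K'/e$. Letting $H'\to H$ proves the first bound of Theorem 2. The other two are proved in Appendix C. $\square$

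## 5 Conclusion

With fixed supply, correlated equilibria trade at the minimum of the top $m$ valuations when the most willing buyers come first. When they come last, the largest revenue per seller in a large market lies between $1/e$ times their geometric mean and the geometric mean itself. Both constants are sharp. An excluded seller with a cost near $p^\star$, or random arrival, brings prices back to market clearing.

**Limitations** Theorem 2 constructs equilibria. It does not show that a particular learning algorithm selects them, and it says nothing about Nash equilibria. The equilibria are exact for real prices, while on finite price sets we obtain only approximate ones (Remark 1). The exact limit of $R_m$ for a given demand curve remains open.

## A Proof of Theorem 3

We use $N$ equally large groups of buyers with widely separated valuations. Fix an integer $N\ge3$ and $\varepsilon\in(0,1/2)$. Put $v_N=2$, and $v_\ell=v_{\ell+1}/\varepsilon^2$ for $2\le\ell<N$. Choose $v_1$ so large that $\bar K:=(v_1\cdots v_N)^{1/N}\ge v_2/\varepsilon$.

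Approximate from below the step function with these $N$ values. This gives a smooth demand curve with $P\big(\frac{\ell-1}N\big)<v_\ell$ for all $\ell$ and $\mathrm{GM}(P)\ge(1-\varepsilon)\bar K$.

Fix a CE, and let $X$ be the payment to a uniformly random seller. For large $m$,
$$\Pr[X>v_\ell\mid\text{profile and order}]\le(\ell-1)/N.\tag{7}$$
This also holds, trivially, for $\ell=N+1$ with $v_{N+1}=0$.

**Revenue at low prices.** For $2\le\ell\le N$, let $\pi_\ell=\Pr[\varepsilon v_\ell<q\le v_\ell/\varepsilon]$. These events are disjoint, so $\sum\pi_\ell\le1$.

Raising all prices that are at most $v_\ell$ to $v_\ell/\varepsilon$ is unprofitable. By Lemma 1(a), this gives $\Pr[0<X\le v_\ell,\ q>v_\ell/\varepsilon]\le\varepsilon$. Payments of at most $\varepsilon v_\ell$ contribute at most $\varepsilon v_\ell$ to the mean of $X$. By (7), the event that $X>\varepsilon v_\ell$ and $q\le v_\ell/\varepsilon$ has probability at most $\ell\pi_\ell/N$. Hence
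$$\mathbb E\big[X\,\mathbf 1[X\le v_\ell]\big]\le y_\ell:=v_\ell\,(\ell\pi_\ell/N+2\varepsilon).$$
Note that $y_{\ell+1}\le2\varepsilon^2v_\ell<y_\ell$.

**Revenue at high prices.** Put $Q(t)=\mathbb E(X-t)^+$. For $t\ge v_2$, consider the switch that moves every price outside $(v_\ell,t]$ to $t$. When $q>t$, each seller with $X\le v_\ell$ switches and sells. The CE condition and (7) give
$$t\,\Pr[q>t]\,\frac{N-\ell+1}N\le y_\ell+Q(t).$$
Also $-Q'(t)=\Pr[X>t]\le\Pr[q>t]/N$ almost everywhere. Thus
$$-(N-\ell+1)\,t\,Q'(t)\le y_\ell+Q(t)\qquad(2\le\ell\le N).\tag{8}$$

Define $z(t)\ge y_N$ by $Q(t)=\sum_{\ell\ge2}(z(t)-y_\ell)^+$. Where $Q(t)>0$, apply (8) with the least $\ell$ such that $y_\ell<z(t)$. Its right side is at most $(N-\ell+1)z(t)$, so $-tQ'(t)\le z(t)$.

The function $\sum_{\ell\ge2}\log^+(z(t)/y_\ell)$ therefore has derivative $Q'(t)/z(t)\ge-1/t$ almost everywhere. It is Lipschitz and vanishes at $v_1$, so its value at $\bar K$ is at most $\log(v_1/\bar K)$. It follows that
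$$z(\bar K)^{N-1}\le\frac{v_1}{\bar K}\prod_{\ell\ge2}y_\ell\le\bar K^{N-1}\prod_{\ell\ge2}\frac\ell N(\pi_\ell+\varepsilon N).$$
The AM–GM inequality and $Q\le(N-1)z$ give
$$Q(\bar K)\le\bar K\,(1+\varepsilon N^2)\,\frac{(N!)^{1/(N-1)}}N.$$

Finally, $\mathbb EX\le v_2+\bar K/N+Q(\bar K)$ by (7), and $v_2\le\varepsilon\bar K$. Since $(N!)^{1/(N-1)}/N\to1/e$, it suffices to take $N$ large and then $\varepsilon$ small. $\square$

## B Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Lemma 2 gives the lower bound on prices. Let $A$ be the set of sellers with cost at most $\bar p$. Whenever $q>\bar p$, some member of $A$ is unsold. Indeed, if $\bar p=s_{m+1}$, then $|A|>m$ and there are at most $m$ trades. If $\bar p=b_{\rm last}$, the last of the buyers $1,\dots,m$ cannot have bought, so there are fewer than $m\le|A|$ trades.

Suppose that the essential supremum $\bar q$ of $q$ exceeds $\bar p$. For $t\in(\bar p,\bar q)$, add up the gains of the members of $A$ from the switch $p\mapsto\min\{p,t\}$. When $q\le t$, nobody loses. When $q>t$, Lemma 1(a) shows that an unsold member gains at least $t-\bar p$, while each other member loses at most $\bar q-t$. The total is at least
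$$\Pr[q>t]\,\big(t-\bar p-n(\bar q-t)\big),$$
which is positive for $t$ close to $\bar q$. This contradicts the CE condition.

Now let $\bar p>p^\star$, and suppose that all trades are at $p^\star$. By Lemma 1(b), each seller $i\le m$ has expected utility at least $p^\star-s_i>0$. So it sells at $p^\star$ almost surely. Seller 1 can then move to any price in $(p^\star,\bar p)$ and sell to the last of the buyers $1,\dots,m$, a contradiction. $\square$

*Proof of Theorem 5.* Fix $\theta\in(1,H)$. Call a buyer *low* if its valuation is at most $\theta$. The fraction $\gamma$ of low buyers stays bounded away from $0$ as $m$ grows.

Let $Z\ge0$ be the largest amount by which the number of low buyers among the last $\ell$ arrivals falls short of $\gamma\ell$, over $0\le\ell\le m$. Hoeffding's inequality for sampling without replacement [12] bounds the probability of a shortfall of at least $x$, for a given $\ell\ge1$, by $e^{-2x^2/\ell}$. A union bound gives $\mathbb EZ=O(\sqrt{m\log m})$.

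For $t\ge\theta$, let $N_t$ count the trades at prices above $t$. From the first such trade onward, at least $N_t$ buyers arrive and no low buyer buys. There are as many sellers as buyers, so the number $B$ of unsold sellers satisfies $B\,\mathbf 1[q>t]\ge\gamma N_t-Z$.

Summing the CE condition for $p\mapsto\min\{p,t\}$ over all sellers, and using $t\ge1$, gives
$$\gamma\,\mathbb EN_t-\mathbb EZ\le t\,\mathbb E\big[B\,\mathbf 1[q>t]\big]\le\mathbb E\sum_i(x_i-t)^+=\int_t^H\mathbb EN_u\,du .$$
By Grönwall's inequality, $\mathbb EN_\theta\le\gamma^{-1}e^{H/\gamma}\,\mathbb EZ=o(m)$. So the revenue is at most $\theta+o(1)$. It is at least $1$ by Lemma 1(b), and $\theta$ can be taken arbitrarily close to $1$. $\square$

## C Omitted Proofs of Section 4

In both plans below, $\phi_j$ is the restriction of $\phi$ to $(b_j,H)$ for every $j<m$. Hence $\nu=0$ and (P3) is trivial. Fix a small $\varepsilon>0$.

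**The bound $1+\log\mathrm{GM}(P)$.** Let $h=m-1$. Let $tF(t)$ equal $1$ on $[1,H-2\varepsilon]$ and decrease linearly to $0$ at $H-\varepsilon$. Then $\phi$ has mass $1$ and bounded density, which gives (P1). Property (P2) holds because $tF(t)$ is nonincreasing.

Role $j<m$ earns
$$\int\min\{b_j,q\}\,\phi(dq)\ge1+\log\min\{b_j,H-2\varepsilon\}.$$
Apply Lemma 7 and average over $j$. Then let $m\to\infty$ and $\varepsilon\to0$. $\square$

**The bound $\mathrm{HM}(P)$.** Let $h=\lfloor\varepsilon m\rfloor$ and $t_0=b_{h+1}$, so $t_0\to P(\varepsilon)$. Let $tF(t)$ decrease linearly from $t_0/H$ at $t_0$ to $0$ at $(t_0+H)/2$. For $h\le j<m$, put
$$F(b_{j+1})=\frac1j\Big(\frac hH+\sum_{i=h+1}^{j}\frac1{b_{i+1}}\Big),$$
and let $F$ be affine in $1/t$ on each $I_j$ with $j>h$. For these $j$,
$$jf_j+F(b_j)=jF(b_{j+1})-(j-1)F(b_j)=\frac1{b_{j+1}}.$$

It follows that $\frac hm\big(\frac1{t_0}-\frac1H\big)\le jf_j\le1$. So the density is bounded, and the mass lies in $[1/H,1]$. This gives (P1).

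Since $F(b_{j+1})\le1/b_{j+1}$, we have $tF(t)\le1$ everywhere. This is (P2) for $j>h$, where the right side equals $1$. For $j\le h$, (P2) holds because $tF(t)$ is nonincreasing above $t_0$.

Finally, $F(1)\le\frac1{m-1}\sum_{i=2}^m1/b_i\to1/\mathrm{HM}(P)$ and $t_0F(t_0)\to P(\varepsilon)/H$. Apply Lemma 7 and let $\varepsilon\to0$. $\square$

**Remark 1 (finite price sets).** Fix $m$ and one of the equilibria constructed above. Take a finite price set in $[0,H]$ that has gaps at most $\Delta$ and contains $0$ and all valuations. Round every price $p$ up to the next available price $\hat p$.

The result is a staircase with rounded ceilings unless an idle price rounds to $\hat q$. That event has probability $o(1)$ as $\Delta\to0$. Outside it, obeying earns at least as much as before. A switching function $\delta$ earns at most $\Delta$ more than the amount that $\mathrm{Gain}$ credits to $p\mapsto(\delta(\hat p)-\Delta)^+$ in the original scheme. So in the rounded distribution no seller can gain more than $\Delta+o(1)$, and the revenue falls by at most $o(1)$.
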